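\documentclass{scrartcl}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Id}{\mathrm{Id}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{Solving Nonmonotone Problems beyond Weak Minty Solutions by Optimism with Long Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $L$-Lipschitz equations $F(u)=0$ in which the increments of $F$ agree with those of an unknown monotone operator up to a relative error $c<1$. Such problems need not have a weak Minty solution. We prove that, up to logarithmic factors, $(LR/\epsilon)^{\pi/(2\arccos c)}$ evaluations of $F$ are sufficient, and necessary for deterministic methods, to reach $\norm{F(u)}\le\epsilon$ from distance $R$. The method is the optimistic gradient method OGDA$+$ with the last gradient replaced by a power-law average of past gradients. This change removes the upper bound on the step size. If the increments of $F$ and of $u$ merely stay away from being antiparallel, the complexity is still polynomial, with an exponent within a factor $\sqrt2$ of optimal. The same method solves weak Minty problems with arbitrarily large $\rho L$ under a condition on the real eigenvalues of the Jacobians, and it converges in games whose operator is a uniform P-function.
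\end{abstract}

\section{Introduction}

Adversarial training and learning in games lead to equations $F(u)=0$ whose operator is $L$-Lipschitz but not monotone. Without further structure such problems are intractable~\cite{hpv,dsz}, and standard methods can be trapped by limit cycles~\cite{hmc}. Most positive results rest on the following condition from~\cite{ddj}. (Our $\rho$ is half of the one in~\cite{ddj,bohm}.)

\begin{assumption}[Weak Minty solution]\label{ass:minty}
There are $u^*\in\R^d$ and $\rho\ge0$ with $\ip{F(u)}{u-u^*}\ge-\rho\norm{F(u)}^2$ for all $u\in\R^d$.
\end{assumption}

B\"ohm~\cite{bohm} proved an $\mathcal O(1/k)$ rate for the squared operator norm in this setting, using a variant of the optimistic gradient method~\cite{popov} called OGDA$+$. With an auxiliary sequence it reads
\begin{equation}\label{eq:ogda}
z_{k+1}=z_k-\gamma aF(u_k),\qquad u_{k+1}=z_{k+1}-aF(u_k).
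\end{equation}
The step size $a$ has to exceed $\rho$ and to stay below $1/L$. The conclusion of~\cite{bohm} points out that steps beyond $1/L$ are sometimes needed, and suggests that they can usually be expected only from adaptive methods. The range $\rho L<1$ is the best one known~\cite{akw}, and it is the exact range of~\eqref{eq:ogda}, see~\cite{bi}.

The product $\rho L$ compares two scales. It is therefore huge for a problem that is only slightly nonmonotone on each of many scales, see Section~\ref{sec:scales}. We use a scale-free measure instead, namely nearness of operators in the sense of Campanato~\cite{campanato}.

\begin{assumption}[Near a monotone operator]\label{ass:near}
There are $c\in[0,1)$ and a monotone $G:\R^d\to\R^d$ with
\[
\norm{(F(u)-F(v))-(G(u)-G(v))}\le c\,\norm{G(u)-G(v)}\qquad\forall u,v\in\R^d.
\]
\end{assumption}

The operator $G$ is unknown and cannot be evaluated. For $c=0$ this is the monotone setting. For $c>0$ there may be no weak Minty solution for any $\rho$, see Section~\ref{sec:distorted}. We ask:
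\begin{center}
\textit{How many evaluations of $F$ does it take to solve a problem that is monotone up to a relative error?}
\end{center}
Up to logarithmic factors, the answer is $(LR/\epsilon)^{\pi/(2\arccos c)}$. The method behind the upper bound replaces the second equation of~\eqref{eq:ogda} by
\[
u_{k+1}=z_{k+1}-a\sum_{j\ge0}p_jF(u_{k-j}),
\]
where $(p_j)$ is a probability vector that decays like $j^{\alpha-1}$ up to a cutoff. It makes one call to $F$ per iteration, and $a$ may be arbitrarily large.

\paragraph{Connection to min-max.} For $\min_x\max_yf(x,y)$ we take $u=(x,y)$ and $F=(\nabla_xf,-\nabla_yf)$. Our upper bounds apply to this case, but do not use its structure. They also cover general-sum games.

\paragraph{About the exponent.} The exponent $\pi/(2\arccos c)$ equals $1$ at $c=0$, which is the accelerated rate for monotone problems~\cite{yoonryu}. It equals $3/2$ at $c=1/2$ and $2$ at $c=1/\sqrt2$, and it tends to infinity as $c\to1$. Acceleration thus degrades continuously when monotonicity is lost, and the problem stays polynomial exactly for $c<1$.

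\paragraph{Contribution.}
\begin{enumerate}
\item We determine the deterministic oracle complexity under Assumption~\ref{ass:near} up to logarithmic factors (Corollary~\ref{cor:main}).
\item Under a weaker angle condition, which can be checked on the Jacobians, we prove polynomial complexity with an exponent that is optimal up to a factor $\sqrt2$.
\item We show that OGDA$+$ with memory is stable for every step size (Theorem~\ref{thm:track}). In a single loop it solves weak Minty problems with arbitrarily large $\rho L$, provided that neither the Jacobians nor their limits have a real eigenvalue $\le-1/\rho$ (Corollary~\ref{cor:spectral}).
\item We obtain uncoupled dynamics that converge, at a rate independent of the dimension, in constrained games whose operator is a uniform P-function (Corollary~\ref{cor:P}).
\end{enumerate}

\subsection{Related literature}

\paragraph{Weak Minty.} The admissible range grew from $\rho L<1/8$ in~\cite{ddj} to $1/2$ in~\cite{bohm,pethick}, to about $0.63$ in~\cite{fan}, and to $1$ in~\cite{akw}. The argument of~\cite{akw} solves a strongly monotone resolvent subproblem. It therefore extends to $\rho\nu<1$ if $F+\nu\Id$ is monotone. Our subproblems are not monotone, and $\rho\nu$ may be arbitrarily large.

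\paragraph{Other nonmonotone classes.} Negative comonotonicity, the two-point version of Assumption~\ref{ass:minty}, allows accelerated rates when $\rho L$ is bounded in the same way~\cite{leekim,akw}. Semimonotone operators are treated with resolvents in~\cite{evens}. Gradually expansive fixed-point problems are studied in~\cite{diak}, and gradient fields with uniformly nondegenerate Hessians in~\cite{su}. Campanato's iteration~\cite{campanato} inverts $G$ in every step. We know of no earlier complexity bound for Assumption~\ref{ass:near} with $c>0$ that uses evaluations of $F$ alone.

\paragraph{Linear problems.} For linear equations the link between the shape of the spectrum and the best rate is classical~\cite{nevanlinna}, and it was brought to games in~\cite{azizian}. Our exponent is the one in Szeg\H{o}'s inequality for polynomials at a corner~\cite{szego}. That fractional dynamics are stable for linear operators with spectrum in an obtuse sector is due to Matignon~\cite{matignon}. The lower bound below follows these ideas and the technique of~\cite{nemirovsky}. The main new fact is that nonlinear operators near a monotone one are no harder than linear ones.

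\paragraph{Feedback stability.} We view the method as a feedback loop, as in~\cite{lessard}. The proof uses multipliers in the spirit of Zames and Falb~\cite{zf} and the homotopy argument of Megretski and Rantzer~\cite{mr}, see also~\cite{chaffey}. Angles of nonlinear systems are studied in~\cite{chen}. The small angle theorem of that paper does not suffice here, because the gain of our filter varies over many scales. We get around this by measuring angles in fractional Sobolev norms in time.

\section{Preliminaries}

\subsection{Notion of complexity}
A deterministic method knows the parameters of the problem class and a starting point. It evaluates $F$ at adaptively chosen points and then outputs a point. Let $N(\epsilon)$ be the least number of evaluations with which some method guarantees $\norm{F(u)}\le\epsilon$ at its output. The guarantee must hold in every dimension, for every $L$-Lipschitz operator of the class that has a zero within distance $R$ of the starting point. Throughout we write
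\[
M:=\frac1{\sqrt{1-c^2}},\qquad \alpha_*:=\frac2\pi\arccos c .
\]

\subsection{Notions of monotonicity}
Monotonicity says that the increments of $F$ and of $u$ form an angle of at most $\pi/2$. The next condition only keeps this angle away from $\pi$.

\begin{assumption}[Bounded angle]\label{ass:angle}
There is $c\in[0,1)$ with
\[
\ip{F(u)-F(v)}{u-v}\ge-c\,\norm{F(u)-F(v)}\,\norm{u-v}\qquad\forall u,v\in\R^d.
\]
\end{assumption}

\begin{lemma}\label{lem:geometry}
Let $x,f,g$ be vectors in a real Hilbert space and let $c\in[0,1)$.
\begin{enumerate}
\item[(i)] We have $\ip xf\ge-c\norm x\norm f$ if and only if $\norm{x+sf}\ge\norm x/M$ for all $s\ge0$.
\item[(ii)] If $\ip xg\ge0$ and $\norm{f-g}\le c\norm g$, then $\ip xf\ge-c\norm x\norm f$.
\end{enumerate}
\end{lemma}

By (ii), Assumption~\ref{ass:near} implies Assumption~\ref{ass:angle} with the same $c$. The latter is a local condition.

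\begin{lemma}\label{lem:jacobian}
Let $F$ be Lipschitz and continuously differentiable, and let $\mathcal J$ be the closure of $\{DF(u):u\in\R^d\}$. If every matrix in $\mathcal J$ satisfies Assumption~\ref{ass:angle} with constant $c$, then so does $F$. If no matrix in $\mathcal J$ has a real eigenvalue $\le-\nu$, then $F+\nu\Id$ satisfies Assumption~\ref{ass:angle} for some $c<1$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:additional}.

\section{OGDA$+$ with long memory}

The weights depend on an \emph{order} $\alpha\in(0,1)$ and a \emph{memory length} $\tau\ge1$. The \emph{margin} of $\alpha$ is
\begin{equation}\label{eq:kappa}
\kappa:=\cos\frac{\pi\alpha}2-c\quad\text{(Assumption~\ref{ass:near})},\qquad
\kappa:=\cos\frac{\pi\alpha}2-\frac{c}{\cos\frac{\pi\alpha}2}\quad\text{(Assumption~\ref{ass:angle})}.
\end{equation}
We always require $\kappa>0$. This means $\alpha<\alpha_*$ in the first case and $\alpha<\frac2\pi\arccos\sqrt c$ in the second. We call a probability vector $(p_j)_{j\ge0}$, with generating function $P(\zeta)=\sum_jp_j\zeta^j$, \emph{admissible} if
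\begin{equation}\label{eq:admissible}
\sum_{j\ge0}jp_j\le\tau\qquad\text{and}\qquad \big|(1+\tau(1-\zeta))^\alpha P(\zeta)-1\big|\le\frac\kappa{12}\quad\text{for }|\zeta|=1.
\end{equation}
The basic example is $P(\zeta)=(1+\tau(1-\zeta))^{-\alpha}$, that is,
\[
p_j=(1+\tau)^{-\alpha}\binom{j+\alpha-1}{j}\Big(\frac\tau{1+\tau}\Big)^j .
\]
We also allow a shift $\nu\ge0$, so that the assumptions only have to hold for $F+\nu\Id$. For $\nu=0$ and $p_0=1$ the following method is~\eqref{eq:ogda}.

\begin{algorithm}[H]
\caption{OGDA$+$ with memory}\label{alg:memory}
\begin{algorithmic}
\Require $u_0\in\R^d$, step size $a>0$, parameter $\gamma>0$, shift $\nu\ge0$ with $a\nu<1$, weights $(p_j)$.
\State Set $u_k=u_0$ for $k<0$ and $z_0=u_0+aF(u_0)$.
\For{$k=0,1,\dots$}
\State $z_{k+1}=z_k-\gamma aF(u_k)$
\State Compute $u_{k+1}$ from
\begin{equation}\label{eq:rec}
(1-a\nu)\,u_{k+1}=z_{k+1}-a\sum_{j\ge0}p_j\big(F(u_{k-j})+\nu u_{k-j}\big).
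\end{equation}
\EndFor
\end{algorithmic}
\end{algorithm}

All our upper bounds come from the next theorem. It says that the explicit recursion~\eqref{eq:rec} follows the implicit equation $u+aF(u)=z_k$ along any slowly moving sequence $(z_k)$.

\begin{theorem}\label{thm:track}
Let $F$ be $L$-Lipschitz and let $F+\nu\Id$ satisfy Assumption~\ref{ass:near} or~\ref{ass:angle}. Let $\alpha\in(0,1)$ have margin $\kappa>0$, let $a>0$ with $a\nu<1$, and let the weights be admissible for some $\tau\ge1$ with
\begin{equation}\label{eq:tau}
\tau^\alpha\ge\frac{16}\kappa\cdot\frac{a(L+\nu)}{1-a\nu}.
\end{equation}
Let $(z_k)_{k\ge0}$ be any sequence with $z_0=u_0+aF(u_0)$, and let $(u_k)$ be generated by~\eqref{eq:rec} with $u_k=u_0$ for $k<0$. Then, for all $N\ge1$,
\[
\sum_{k=0}^N\norm{u_k+aF(u_k)-z_k}^2\le\Big(\frac{24\tau}\kappa\Big)^2\sum_{k=1}^N\norm{z_k-z_{k-1}}^2 .
\]
\end{theorem}

For $\nu=0$ there is no restriction on $a$. A step of size $a$ needs a memory of length about $(aL)^{1/\alpha}$. The role of $\alpha$ is to limit the phase lag of the averaging to $\pi\alpha/2$, while Assumption~\ref{ass:near} limits the angle of $F$ to $\pi-\arccos c$. The condition $\alpha<\alpha_*$ says that the two add up to less than $\pi$.

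\subsection{Weak Minty solutions with an arbitrary parameter}

\begin{theorem}\label{thm:minty}
In the setting of Theorem~\ref{thm:track}, let $F$ also satisfy Assumption~\ref{ass:minty} with $\rho<a$, and let $0<\gamma\le\frac{\kappa}{49\tau}(1-\frac\rho a)$. Then the iterates of Algorithm~\ref{alg:memory} satisfy
\[
\sum_{k=0}^\infty\norm{F(u_k)}^2\le\frac{\norm{u_0+aF(u_0)-u^*}^2}{a\gamma(a-\rho)}.
\]
In particular, $F(u_k)\to0$ and $\min_{i<k}\norm{F(u_i)}^2=\mathcal O(1/k)$.
\end{theorem}

The bound has the same form as that of~\cite[Theorem~3.1]{bohm}, but the condition $aL<1$ is gone. For $\nu=0$ every $\rho$ is allowed. The choice $\nu=L$, $c=0$ is always possible and recovers the range $\rho L<1$. In general only the real eigenvalues limit the range.

\begin{corollary}\label{cor:spectral}
Let $F$ be Lipschitz and continuously differentiable, and let it satisfy Assumption~\ref{ass:minty} with $\rho>0$. Suppose that no matrix in the closure of $\{DF(u):u\in\R^d\}$ has a real eigenvalue $\le-1/\rho$. Then Algorithm~\ref{alg:memory} has parameters for which the conclusion of Theorem~\ref{thm:minty} holds from every starting point.
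\end{corollary}

Nonreal eigenvalues may have arbitrarily negative real parts. They affect the constant through $c$, but not the $1/k$ rate.

\subsection{Storing the memory}
The past gradients need not be kept. The generating function $(1+t(1-\zeta))^{-1}$ belongs to the moving average $s_k=(ts_{k-1}+F(u_k)+\nu u_k)/(1+t)$, and logarithmically many such averages are enough.

\begin{lemma}\label{lem:ema}
For all $\alpha\in(0,1)$, $\tau\ge1$ and $\kappa\in(0,1]$ there are admissible weights for which $P$ is a convex combination of $\mathcal O(\kappa^{-1}\log(2\tau/\kappa))$ functions of the form $(1+t(1-\zeta))^{-1}$ with $t\ge0$.
\end{lemma}

\section{Problems without weak Minty solutions}

From now on $\nu=0$, and Assumption~\ref{ass:minty} is dropped. We anchor the iteration at the starting point and keep doubling the step size.

\begin{algorithm}[H]
\caption{Anchored OGDA$+$ with memory}\label{alg:anchored}
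\begin{algorithmic}
\Require $v_0\in\R^d$, constants $L$ and $c$, order $\alpha\in(0,1)$ with margin $\kappa>0$.
\For{$j=1,2,\dots$}
\State Set $a=2^j/L$, $\tau=(2^{j+4}/\kappa)^{1/\alpha}$, $N=\lceil72M\tau/\kappa\rceil$, and choose admissible weights.
\State Set $u_k=v_{j-1}$ for $k\le0$ and $z_0=u_0+aF(u_0)$.
\State Set $z_k=z_0+\min\{k/N,1\}(v_0-z_0)$ and compute $u_1,\dots,u_{2N}$ by~\eqref{eq:rec}.
\State Let $v_j$ minimize $\norm{u+aF(u)-v_0}$ over $u\in\{u_{N+1},\dots,u_{2N}\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $F$ be $L$-Lipschitz and satisfy Assumption~\ref{ass:near} or~\ref{ass:angle}, and let $F(u^*)=0$ with $\norm{v_0-u^*}\le R$. Then Algorithm~\ref{alg:anchored} satisfies $\norm{F(v_j)}\le2^{1-j}MLR$ for all $j$. For $0<\epsilon\le LR$ it reaches $\norm{F(v_j)}\le\epsilon$ after at most
\[
\frac{293M}{\kappa}\Big(\frac{64M}{\kappa}\cdot\frac{LR}\epsilon\Big)^{1/\alpha}
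\]
evaluations of $F$.
\end{theorem}

For a fixed order $\alpha$ the method needs neither $R$ nor $\epsilon$.

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Let $c\in[0,1)$, $L>0$ and $k\ge1$. Consider a deterministic method that starts at the origin and outputs $w_k$ after $k$ evaluations. In each of the following cases there are a dimension $d$ and an affine $L$-Lipschitz operator $F$ on $\R^d$ that satisfies Assumption~\ref{ass:near}, has a zero $u^*$, and has the stated properties.
\begin{enumerate}
\item[(i)] Given $R>0$, we have $\norm{u^*}=R$ and $\norm{F(w_k)}\ge\dfrac{LR}{4(k+1)^{\alpha_*}}$.
\item[(ii)] Given $\rho\ge2Mk^{\alpha_*}/L$, Assumption~\ref{ass:minty} holds, $\norm{u^*}\le\rho\norm{F(0)}$, and $\norm{F(w_k)}\ge\norm{F(0)}/4>0$.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:upper}, part (i) gives our main result.

\begin{corollary}\label{cor:main}
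Fix $c\in[0,1)$ and let $LR/\epsilon\to\infty$. Under Assumption~\ref{ass:near}, with $q=\pi/(2\arccos c)$,
\[
\Big(\frac{LR}{4\epsilon}\Big)^q-1\le N(\epsilon)\le C\Big(\frac{LR}\epsilon\Big)^q\log^{1+q}\frac{LR}\epsilon ,
\]
where $C$ depends only on $c$. Under Assumption~\ref{ass:angle} the same lower bound holds, and the upper bound is $N(\epsilon)\le(LR/\epsilon)^{q'+o(1)}$ with $q'=\pi/(2\arccos\sqrt c)\le\sqrt2\,q$.
\end{corollary}

Part (ii) shows that the dependence on $\rho L$ in Theorem~\ref{thm:minty} is essentially optimal under Assumption~\ref{ass:near}. Indeed, if $\rho L\ge1$ and $\norm{u_0-u^*}\le\rho\norm{F(u_0)}$, then the choice $a=2\rho$ reduces the residual by a factor $4$ in $\mathcal O((\rho L)^{1/\alpha})$ iterations, for any fixed $\alpha<\alpha_*$. By (ii), order $(\rho L)^{1/\alpha_*}$ iterations are necessary.

\section{Examples}

\subsection{Distorted monotone operators}\label{sec:distorted}
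Let $G$ be monotone and Lipschitz, and let $H$ be $\mu$-strongly monotone and $\ell$-Lipschitz. Put $t=\ell^2/\mu$. Expanding the square shows that $H-t\Id$ is Lipschitz with constant $t\sqrt{1-\mu^2/\ell^2}$. Hence $F=H\circ G$ is near $tG$ with $c=\sqrt{1-\mu^2/\ell^2}$. Neither factor has to be known.

For a planar instance, let $Q$ be the rotation by $\pi/3$ and let $S(u)=\norm uu/(1+\norm u)$. The Jacobian of $S$ is symmetric, with eigenvalues $0\le\lambda_1\le\lambda_2\le\min\{1,2\lambda_1\}$. The symmetric part of $Q\,DS$ has nonnegative trace and determinant $\lambda_1\lambda_2/4-3(\lambda_2-\lambda_1)^2/16\ge0$. So $G=Q\circ S$ is monotone, and $F=Q\circ G$ satisfies Assumption~\ref{ass:near} with $c=\sqrt3/2$.

This operator has no weak Minty solution. The origin fails because $\ip{F(u)}u=-\frac12\norm{F(u)}\norm u$, while $\norm{F(u)}\le\norm u^2$. Any other $u^*$ fails at small $u$ for which $F(u)$ is a positive multiple of $u^*$.

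\subsection{Games on many scales}\label{sec:scales}
Consider
\[
\min_x\max_y\ \sum_{i=1}^n\sigma_i\big(x_iy_i+h_i(x_i,y_i)\big),\qquad\sigma_i>0,
\]
where every $\nabla h_i$ is $c$-Lipschitz. The bilinear part supplies $G$, so Assumption~\ref{ass:near} holds regardless of the $\sigma_i$.

For $h_i=\frac c2(y_i^2-x_i^2)$ each summand is the lower bound example of~\cite{pethick}, which is also examined in~\cite{bohm}. The best weak Minty parameter is then $\rho=c/((1+c^2)\sigma_{\min})$, and the least $\nu$ that makes $F+\nu\Id$ monotone is $c\sigma_{\max}$. For any $c>0$, both $\rho L$ and $\rho\nu$ grow in proportion to $\sigma_{\max}/\sigma_{\min}$.

\subsection{Uniform P-functions}
Let $X=X_1\times\dots\times X_n$ be a product of nonempty closed convex strategy sets. Let $F=(F_1,\dots,F_n)$ be $L$-Lipschitz on $X$, and suppose that for some $\mu>0$
\begin{equation}\label{eq:P}
\sum_{i=1}^n\max\{0,\ip{F_i(x)-F_i(x')}{x_i-x_i'}\}\ge\mu\norm{x-x'}^2\qquad\forall x,x'\in X.
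\end{equation}
This includes the uniform P-functions, for which the sum is replaced by its largest term. They are a standard source of existence and uniqueness results for equilibria~\cite{fp,parise,nedic}. Let $\operatorname{proj}_X$ denote the projection onto $X$, and consider Robinson's normal map~\cite{robinson}
\[
\mathcal N(u)=L^{-1}F(\operatorname{proj}_Xu)+u-\operatorname{proj}_Xu .
\]

\begin{corollary}\label{cor:P}
Under~\eqref{eq:P}, the map $\mathcal N$ satisfies Assumption~\ref{ass:angle} with $M=1+2L/\mu$. Algorithm~\ref{alg:memory}, applied to $\mathcal N$, has parameters depending only on $M$ for which $\operatorname{proj}_Xu_k$ converges to the unique solution of the variational inequality given by $F$ and $X$. Moreover, one of the first $\exp(\mathcal O(M\log M))$ iterates satisfies $\norm{\mathcal N(u_k)}\le\frac12\norm{\mathcal N(u_0)}$.
\end{corollary}

In this method player $i$ uses only $F_i$ and the projection onto $X_i$. Restarting at the best iterate gives a linear rate that depends neither on the dimension nor on the number of players, except through $L/\mu$.

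\section{Conclusion}

The bound $1/L$ on the step size of OGDA$+$ is a consequence of remembering only one gradient. With a long memory the step size is free for operators of bounded angle. Problems near a monotone operator can then be solved at the optimal polynomial rate, whether or not they have a weak Minty solution.

Several points remain open. Under Assumption~\ref{ass:angle} we have not determined the exact exponent between $q$ and $q'$. Our lower bound concerns deterministic methods and general operators. For min-max problems it applies to methods that stay in the span of the observed values of $F$, and methods that treat the two players differently may do better. Finally, our constants are not optimized, and we have not tested the methods numerically.

\appendix

\section{Omitted proofs}

\subsection{OGDA$+$ with long memory}

Let $b=\cos(\pi\alpha/2)$. On the circle $\zeta=e^{i\omega}$ put $Y=1+\tau(1-\zeta)$. Then $\Re Y\ge1$ and $|Y|^2=1+\tau(1+\tau)|1-\zeta|^2$. Consequently
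\begin{equation}\label{eq:Y}
\max\{1,\tau|1-\zeta|\}\le|Y|\le1+\tau|1-\zeta|,\qquad \Re Y^\alpha\ge b|Y|^\alpha .
\end{equation}
Let $\cH$ be the space of sequences $x:\Z\to\R^d$ that vanish for $k\le0$ and have square summable increments. For $x\in\cH$ let $\hat x(\zeta)=\sum_k(x_k-x_{k-1})\zeta^k$ be the transform of the \emph{increments}. For $s\in[0,2)$ define
\[
\ip xf_s=\frac1{2\pi}\int_{-\pi}^\pi|Y|^{-s}\Re\ip{\hat x}{\hat f}\,d\omega,\qquad\norm x_s^2=\ip xx_s .
\]
Thus $\norm x_0^2=\sum_k\norm{x_k-x_{k-1}}^2$ and $\norm x_s\le\norm x_0\le(1+2\tau)\norm x_s$.

The first lemma transfers pointwise inequalities to these norms. Its proof is the usual subordination argument for fractional Dirichlet forms, see~\cite{bernstein}.

\begin{lemma}\label{lem:transfer}
Let $x,f\in\cH$.
\begin{enumerate}
\item[(i)] If $\norm{f_k-f_i}\le\ell\norm{x_k-x_i}$ for all $i,k$, then $\norm f_s\le\ell\norm x_s$ for all $s\in(0,2)$.
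\item[(ii)] If $\ip{x_k-x_i}{f_k-f_i}\ge-c\norm{x_k-x_i}\norm{f_k-f_i}$ for all $i,k$, where $c\ge0$, then
\[
\ip xf_1\ge-\frac cb\,\norm x_{1-\alpha}\norm f_{1+\alpha}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $s\in(0,2)$ we have
\[
|Y|^{-s}=\frac{\sin(\pi s/2)}\pi\int_0^\infty\frac{\lambda^{-s/2}}{|Y|^2+\lambda}\,d\lambda .
\]
Let $\beta=\tau(1+\tau)$, so that $|Y|^2+\lambda=1+\lambda+2\beta-\beta(\zeta+\zeta^{-1})$. Expanding in a geometric series gives $(|Y|^2+\lambda)^{-1}=\sum_{h\in\Z}r_h(\lambda)\zeta^h$ with summable coefficients $r_h=r_{-h}\ge0$. Subtracting this from its value at $\zeta=1$ yields
\[
\frac{\beta|1-\zeta|^2}{(1+\lambda)(|Y|^2+\lambda)}=\sum_{h\ge1}r_h(\lambda)|1-\zeta^h|^2 .
\]
The sequence $(x_k-x_{k-h})_k$ has the Fourier series $\frac{1-\zeta^h}{1-\zeta}\hat x$. By Parseval's identity and Tonelli's theorem for $f=x$, and then by polarization,
\begin{equation}\label{eq:rep}
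\ip xf_s=\sin\frac{\pi s}2\int\lambda^{-s/2}\ip{x_k-x_{k-h}}{f_k-f_{k-h}}\,dm(\lambda,h,k).
\end{equation}
Here $m$ is the product of $d\lambda$ and the counting measures in $h\ge1$ and $k\in\Z$, weighted by $(1+\lambda)r_h(\lambda)/(\pi\beta)$. It is nonnegative and does not depend on $s$. This proves (i).

For (ii), insert the hypothesis into~\eqref{eq:rep} with $s=1$. Write $\lambda^{-1/2}=\lambda^{-(1-\alpha)/4}\lambda^{-(1+\alpha)/4}$ and apply the Cauchy--Schwarz inequality. The claim follows from~\eqref{eq:rep} with $s=1\mp\alpha$, because $\sin(\pi(1\mp\alpha)/2)=b$.
\end{proof}

Write $(\Pi f)_k=\sum_{j\ge0}p_jf_{k-1-j}$. The map $\Pi$ preserves $\cH$, and $\widehat{\Pi f}=\zeta P\hat f$. The next lemma is an a priori estimate, as it assumes that the increments of the trajectory are square summable.

\begin{lemma}\label{lem:apriori}
Let $H$ be $\ell$-Lipschitz and satisfy Assumption~\ref{ass:near} or~\ref{ass:angle}, and let $\alpha$ have margin $\kappa>0$. Let the weights be admissible for some $\tau\ge1$ with $\tau^\alpha\ge16\ell/\kappa$. For $x\in\cH$ put $f_k=H(u_0+x_k)-H(u_0)$ and $w=x+\Pi f$. Then
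\[
\norm x_{1-\alpha}\le\frac4\kappa\norm w_0,\qquad
\sum_k\norm{f_k-(\Pi f)_k}^2\le\Big(\frac{24\tau}\kappa\Big)^2\norm w_0^2 .
\]
\end{lemma}

\begin{proof}
We work in the real Hilbert space $E$ of $\C^d$-valued functions on the circle, with inner product $\frac1{2\pi}\int|Y|^{-1-\alpha}\Re\ip\cdot\cdot\,d\omega$. Put $\xi=Y^\alpha\hat x$ and $\eta=|Y|^\alpha\hat x$. By the definitions and~\eqref{eq:Y},
\[
\norm\xi_E=\norm\eta_E=\norm x_{1-\alpha},\quad\norm{\hat f}_E=\norm f_{1+\alpha},\quad
\ip\eta{\hat f}_E=\ip xf_1,\quad\ip\eta\xi_E\ge b\norm\xi_E^2 .
\]

\emph{Step 1: the angle in $E$.} Let $\bar c=b-\kappa\in[0,1)$. We claim that
\begin{equation}\label{eq:angleE}
\ip\eta{\hat f}_E\ge-\bar c\,\norm\eta_E\norm{\hat f}_E .
\end{equation}
Under Assumption~\ref{ass:angle} we have $\bar c=c/b$, and this is Lemma~\ref{lem:transfer}(ii).

Under Assumption~\ref{ass:near} we have $\bar c=c$. Let $G$ be the monotone operator that $H$ is near to. It is Lipschitz with constant $\ell/(1-c)$, so $g_k=G(u_0+x_k)-G(u_0)$ defines an element of $\cH$. Lemma~\ref{lem:transfer}(ii) with constant $0$ gives $\ip\eta{\hat g}_E\ge0$. Lemma~\ref{lem:transfer}(i), applied to $g$ and $f-g$, gives $\norm{\hat f-\hat g}_E\le c\norm{\hat g}_E$. Now~\eqref{eq:angleE} follows from Lemma~\ref{lem:geometry}(ii) in $E$.

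\emph{Step 2: coercivity.} Let $r=\norm{\xi+\hat f}_E$. By~\eqref{eq:angleE} and $\norm{\hat f}_E\le\norm\xi_E+r$,
\[
r\norm\xi_E\ge\ip\eta{\xi+\hat f}_E\ge b\norm\xi_E^2-\bar c\,\norm\xi_E(\norm\xi_E+r).
\]
Since $b-\bar c=\kappa\le1$ and $\bar c\le1$, we obtain
\begin{equation}\label{eq:coercive}
\norm\xi_E\le\frac{2r}\kappa,\qquad\norm{\hat f}_E\le\frac{3r}\kappa .
\end{equation}

\emph{Step 3: the delay.} Multiplying $\hat x=\hat w-\zeta P\hat f$ by $Y^\alpha$ gives
\[
\xi+\hat f=Y^\alpha\hat w+(1-\zeta)\hat f+\zeta(1-Y^\alpha P)\hat f .
\]
The first term on the right has norm $\norm w_{1-\alpha}\le\norm w_0$. For the second, \eqref{eq:Y} implies $|1-\zeta|\le2|1-\zeta|^\alpha\le2\tau^{-\alpha}|Y|^\alpha$. With Lemma~\ref{lem:transfer}(i) and~\eqref{eq:coercive},
\[
\norm{(1-\zeta)\hat f}_E\le2\tau^{-\alpha}\norm f_{1-\alpha}\le2\ell\tau^{-\alpha}\norm\xi_E\le\frac r4 .
\]
The third term has norm at most $r/4$ by~\eqref{eq:admissible} and~\eqref{eq:coercive}. Hence $r\le2\norm w_0$. This proves the first claim, and also $\norm f_{1+\alpha}\le6\norm w_0/\kappa$.

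\emph{Step 4: the error.} The sequence $f_k-(\Pi f)_k=\sum_jp_j(f_k-f_{k-1-j})$ is square summable, since $\sum_jjp_j<\infty$. Its Fourier series is $\frac{1-\zeta P}{1-\zeta}\hat f$. Let $t=\tau|1-\zeta|$. As $(p_j)$ is a probability vector with mean at most $\tau$, and $\tau\ge1$,
\[
|1-\zeta P|\le\min\{2,(1+\tau)|1-\zeta|\}\le2\min\{1,t\}\le\frac{4t}{1+t}\le\frac{4\tau|1-\zeta|}{|Y|^{(1+\alpha)/2}} .
\]
By Parseval's identity, the $\ell^2$ norm of $f-\Pi f$ is at most $4\tau\norm f_{1+\alpha}\le24\tau\norm w_0/\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
Replace $F$ by $F+\nu\Id$, $a$ by $a/(1-a\nu)$ and $z_k$ by $z_k/(1-a\nu)$. The iterates and the relation between $z_0$ and $u_0$ are unchanged, and both sides of the claim are divided by $(1-a\nu)^2$. So we may assume $\nu=0$ and $\tau^\alpha\ge16\ell/\kappa$, where $\ell$ is a Lipschitz constant of $H=aF$.

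Let $\mathcal S$ be the space of all sequences that vanish for $k\le0$. For $x\in\mathcal S$ and $\theta\in[0,1]$ put
\[
f(x)_k=H(u_0+x_k)-H(u_0),\qquad\Phi_\theta(x)=x+\theta\,\Pi f(x),\qquad|x|_N^2=\sum_{k\le N}\norm{x_k-x_{k-1}}^2 .
\]
The term $(\Pi f(x))_k$ involves only those $x_i$ with $i<k$. Hence $\Phi_\theta$ is a bijection of $\mathcal S$, and the first $N$ terms of $x$ and of $\Phi_\theta(x)$ determine each other. Lemma~\ref{lem:apriori} applies to $\theta H$ and gives
\[
\norm x_0\le B\norm{\Phi_\theta(x)}_0\quad\text{for all }x\in\cH,\qquad B:=4(1+2\tau)/\kappa .
\]

Call $\theta$ \emph{good} if $\Phi_\theta^{-1}(\cH)\subset\cH$. Clearly $0$ is good. Let $\theta$ be good and let $x\in\mathcal S$. Continue $\Phi_\theta(x)$ by a constant after time $N$. The preimage of the resulting sequence lies in $\cH$ and agrees with $x$ up to time $N$. Therefore $|x|_N\le B|\Phi_\theta(x)|_N$.

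We also have $|\Pi f(x)|_N\le|f(x)|_N\le\ell|x|_N$. If $\theta'\in[0,1]$ and $|\theta-\theta'|\,\ell B\le1/2$, it follows that $|x|_N\le2B|\Phi_{\theta'}(x)|_N$ for all $x$ and $N$. So $\theta'$ is good. After finitely many such steps we find that $1$ is good.

Now let $x_k=u_k-u_0$ and $w_k=z_k-z_0$ for $k\ge1$. Then~\eqref{eq:rec} reads $w=\Phi_1(x)$, and
\[
u_k+aF(u_k)-z_k=f(x)_k-(\Pi f(x))_k .
\]
Continuing $w$ by a constant after time $N$ changes nothing up to time $N$. Afterwards $\norm w_0=|w|_N$, and $x\in\cH$ because $1$ is good. The second estimate of Lemma~\ref{lem:apriori} is the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ema}]
Let $D=1-\zeta$, so that $\Re D\ge0$, and let $A_t=(1+tD)^{-1}$. Substitute $t=\tau/(1+\lambda)$ in
\[
Y^{-\alpha}=\frac{\sin\pi\alpha}\pi\int_0^\infty\frac{\lambda^{-\alpha}}{Y+\lambda}\,d\lambda .
\]
This gives $Y^{-\alpha}=\int A_t\,d\sigma(t)$ for a measure $\sigma\ge0$ on $(0,\tau)$. Setting $\zeta=1$ shows that $\sigma$ has mass one.

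Let $\delta=\kappa/17$. Round $t$ down to the nearest point $t'$ of $\{0\}\cup\{\frac\delta2(1+\delta)^i:i\ge0\}$, and set $P=\int A_{t'}\,d\sigma(t)$. The number of terms is as claimed, and the weights have mean at most $\tau$. Moreover,
\[
|A_{t'}-A_t|=|A_t|\,\frac{(t-t')|D|}{|1+t'D|}\le\delta|A_t| .
\]
For $t'>0$ this uses $|1+t'D|\ge t'|D|$, and for $t'=0$ it uses $|D|\le2$. For fixed $\zeta$ all $A_t$ lie in one closed quadrant, so $\int|A_t|\,d\sigma\le\sqrt2\,|Y|^{-\alpha}$. Hence $|Y^\alpha P-1|\le\sqrt2\,\delta\le\kappa/12$.
\end{proof}

\subsection{Weak Minty solutions}

\begin{proof}[Proof of Theorem~\ref{thm:minty}]
Write $F_k=F(u_k)$ and $e_k=u_k+aF_k-z_k$. Let $K=24\tau/\kappa$ and $S_N=\sum_{k=0}^N\norm{F_k}^2$. Theorem~\ref{thm:track} gives $\sum_{k=0}^N\norm{e_k}^2\le(K\gamma a)^2S_N$. By Assumption~\ref{ass:minty},
\[
\ip{F_k}{z_k-u^*}\ge(a-\rho)\norm{F_k}^2-\norm{F_k}\norm{e_k}.
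\]
Insert this into
\[
\norm{z_{k+1}-u^*}^2=\norm{z_k-u^*}^2-2\gamma a\ip{F_k}{z_k-u^*}+\gamma^2a^2\norm{F_k}^2 .
\]
Summing over $k=0,\dots,N$ and using the Cauchy--Schwarz inequality, we get
\[
\gamma a\big(2(a-\rho)-(2K+1)\gamma a\big)S_N\le\norm{z_0-u^*}^2 .
\]
Since $2K+1\le49\tau/\kappa$, the choice of $\gamma$ ensures $(2K+1)\gamma a\le a-\rho$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spectral}]
The real eigenvalues of the matrices in the compact set $\mathcal J$ form a compact set. So there is $\nu\in(0,1/\rho)$ such that all of them exceed $-\nu$. By Lemma~\ref{lem:jacobian}, $F+\nu\Id$ satisfies Assumption~\ref{ass:angle}. Choose $a\in(\rho,1/\nu)$ and an order with positive margin, and apply Theorem~\ref{thm:minty}.
\end{proof}

\subsection{Problems without weak Minty solutions}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $a_j=2^j/L$, and let $\tau_j$ and $N_j$ be the parameters of stage $j$. We show by induction that
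\begin{equation}\label{eq:invariant}
\norm{v_j+a_jF(v_j)-v_0}\le R .
\end{equation}
For $j=0$ this is Lipschitz continuity. If it holds for $j$, then $\norm{(v_j-u^*)+a_jF(v_j)}\le2R$. Assumption~\ref{ass:angle} holds in both cases. Lemma~\ref{lem:geometry}(i), with $x=a_jF(v_j)$ and $f=v_j-u^*$, therefore gives
\begin{equation}\label{eq:residual}
a_j\norm{F(v_j)}\le2MR .
\end{equation}
Since $a_{j+1}=2a_j$, stage $j+1$ starts with $\norm{z_0-v_0}\le R+2MR\le3MR$. Its parameters satisfy~\eqref{eq:tau}, and $\sum_k\norm{z_k-z_{k-1}}^2=\norm{z_0-v_0}^2/N_{j+1}$. In the last $N_{j+1}$ iterations of the stage we have $z_k=v_0$. By Theorem~\ref{thm:track}, the smallest error among them is at most
\[
\frac{24\tau_{j+1}}{\kappa N_{j+1}}\norm{z_0-v_0}\le R .
\]
This proves~\eqref{eq:invariant}, and~\eqref{eq:residual} is the first claim.

Let $J$ be minimal with $2^J\ge2MLR/\epsilon$. Then $\norm{F(v_J)}\le\epsilon$ and $\tau_J\le(64MLR/(\kappa\epsilon))^{1/\alpha}$. As $\tau_{j+1}\ge2\tau_j$ and $N_j\le73M\tau_j/\kappa$, the number of evaluations is at most $1+\sum_{j=1}^J2N_j\le293M\tau_J/\kappa$.
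\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The lower bounds follow from Theorem~\ref{thm:lower}(i).

Under Assumption~\ref{ass:near}, let $\Lambda=\log(LR/\epsilon)\ge2/\alpha_*$ and choose $\alpha=\alpha_*-1/\Lambda$. Then
\[
\kappa\ge\frac\pi{2\Lambda}\sin\frac{\pi\alpha_*}4,\qquad\frac1\alpha\le q+\frac{2q^2}\Lambda .
\]
Theorem~\ref{thm:upper} thus gives $\mathcal O(\Lambda(\Lambda e^\Lambda)^q)$ evaluations.

Under Assumption~\ref{ass:angle} every $\alpha<1/q'$ has positive margin, which gives the exponent $q'+o(1)$. Finally, let $\phi=\arccos c$. The product formula for the cosine and the inequality $1-t\le(1-t/2)^2$ give $\cos\phi\le\cos^2(\phi/\sqrt2)$. Hence $\arccos\sqrt c\ge\phi/\sqrt2$.
\end{proof}

\subsection{Lower bounds}

Let $\Gamma=\{z\in\C:\Re z\ge-c|z|\}$ be the sector of half-angle $\pi-\pi\alpha_*/2$, and let $\Gamma_1=\{z\in\Gamma:|z|\le1\}$. We need an explicit form of Szeg\H{o}'s inequality~\cite{szego}.

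\begin{lemma}\label{lem:poly}
Let $\psi$ be a polynomial of degree at most $n$, where $n\ge1$. Then $|\psi(z)|\le4\max_{\Gamma_1}|\psi|$ for $|z|\le n^{-\alpha_*}$. In particular, $|\psi'(0)|\le4n^{\alpha_*}\max_{\Gamma_1}|\psi|$.
\end{lemma}

\begin{proof}
Assume $\max_{\Gamma_1}|\psi|=1$. The set $\Gamma_1$ contains the segment $[-i,i]$. Bernstein's growth inequality for polynomials bounded on a segment therefore gives
\[
|\psi(z)|\le\big(|z|+\sqrt{|z|^2+1}\big)^n\le(1+\sqrt2)^n\qquad\text{for }|z|\le1 .
\]
The map $z\mapsto\chi=(-z)^{1/\alpha_*}$ sends $\Omega=\{|z|<1\}\setminus\Gamma$ conformally onto the right half of the unit disc. The function
\[
h=\frac2\pi\arg\frac{1+i\chi}{1-i\chi}=\frac2\pi\arctan\frac{2\Re\chi}{1-|\chi|^2}
\]
is harmonic on $\Omega$ and satisfies $0\le h\le\frac4\pi\arctan|\chi|\le\frac4\pi|\chi|$. It has boundary value $1$ on the open circular arc of $\partial\Omega$, and the rest of $\partial\Omega$ lies in $\Gamma_1$. By the maximum principle, $\log|\psi|\le n\log(1+\sqrt2)\,h$ on $\Omega$.

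For $z\in\Omega$ with $|z|\le n^{-\alpha_*}$, the right side is at most $\frac4\pi\log(1+\sqrt2)<\log4$. The first claim follows by continuity, and the second by Cauchy's estimate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathcal Q$ be the set of real polynomials $Q$ of degree at most $k$ with $Q(0)=1$.

\emph{Step 1: the spectrum.} In case (i), let
\[
\Sigma=L\Gamma_1,\qquad\varphi(z)=Rz,\qquad\delta=\frac{LR}{4(k+1)^{\alpha_*}} .
\]
In case (ii), let $t=M/\rho\le\frac L2k^{-\alpha_*}$ and
\[
\Sigma=t+\tfrac L2\Gamma_1,\qquad\varphi(z)=1,\qquad\delta=\tfrac14 .
\]
In both cases $\Sigma\subset L\Gamma_1$. In case (ii) we also have $|z|\ge\operatorname{dist}(-t,\Gamma)=t/M=1/\rho$ on $\Sigma$.

Lemma~\ref{lem:poly} gives $\max_\Sigma|\varphi Q|\ge\delta$ for all $Q\in\mathcal Q$. In case (i), apply it to the derivative of $z\mapsto LzQ(Lz)$ at $0$. In case (ii), apply it to the value of $z\mapsto Q(t+Lz/2)$ at $-2t/L$.

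The integral $\int|\varphi Q|^2d\sigma$ is convex in $Q$ and linear in the probability measure $\sigma$ on the compact set $\Sigma$. By the minimax theorem there is a single $\sigma$ for which it is at least $\delta^2$ for all $Q\in\mathcal Q$. Only finitely many moments of $\sigma$ are involved. By Carath\'eodory's theorem we may thus assume that $\sigma$ consists of masses $\sigma_1,\dots,\sigma_n$ at points $\lambda_1,\dots,\lambda_n\in\Sigma$.

Let $A=\operatorname{diag}(\lambda_j)$ act on $\C^n=\R^{2n}$, and let $g=(\varphi(\lambda_j)\sqrt{\sigma_j})_j$. Then
\begin{equation}\label{eq:krylov}
\norm{Q(A)g}\ge\delta\qquad\forall Q\in\mathcal Q .
\end{equation}
In case (i), $g=Ax^*$ for $x^*=R(\sqrt{\sigma_j})_j$, which has norm $R$. In case (ii), $\norm g=1$, and $x^*=A^{-1}g$ has norm at most $\rho$.

\emph{Step 2: the assumptions.} Every $\lambda\in\Gamma$ has some $\lambda'$ with $\Re\lambda'\ge0$ and $|\lambda-\lambda'|\le c|\lambda'|$. If $\Re\lambda\ge0$, take $\lambda'=\lambda$. Otherwise $\lambda=|\lambda|e^{\pm i(\pi/2+\phi)}$ with $0<\phi\le\arcsin c$, and $\lambda'=\pm i|\lambda|/\cos\phi$ works. So $A$ is near the monotone operator $\operatorname{diag}(\lambda_j')$.

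For a linear isometry $U:\R^{2n}\to\R^d$ with $d=2n+k+1$, define
\[
F(u)=U(AU^\top u-g)+L(u-UU^\top u).
\]
This operator vanishes at $u^*=Ux^*$, and its linear part is orthogonally similar to $A\oplus L\Id$. It is therefore $L$-Lipschitz and satisfies Assumption~\ref{ass:near}. In case (ii) we have $\norm{u-u^*}\le\rho\norm{F(u)}$, which implies Assumption~\ref{ass:minty}.

\emph{Step 3: the choice of $U$.} Let $V_0=\{0\}$ and $V_j=\operatorname{span}\{g,Ag,\dots,A^{j-1}g\}$. Denote the queries by $w_0,\dots,w_{k-1}$ and the output by $w_k$. We construct $U$ while the method runs.

When $w_j$ is chosen, $U$ is already defined on $V_j$. Extend it isometrically to $V_{j+1}$, or to all of $\R^{2n}$ if $j=k$. Do so in such a way that the new directions, those orthogonal to $V_j$, are mapped orthogonally to $w_0,\dots,w_j$. The dimension $d$ leaves room for this.

Then $U^\top w_j\in V_j$ for the final $U$, and $AU^\top w_j-g\in V_{j+1}$. So $F(w_j)$ is determined by the restriction of $U$ to $V_{j+1}$, and the answers are consistent. Finally, $U^\top w_k\in V_k$ means that $g-AU^\top w_k=Q(A)g$ for some $Q\in\mathcal Q$. By~\eqref{eq:krylov}, $\norm{F(w_k)}\ge\delta$.
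\end{proof}

Multiplication by $\lambda=s+it$ is the operator of the game $\frac s2(x^2-y^2)-txy$. Hence $u\mapsto Au-g$ comes from a quadratic min-max problem. Methods that stay in the span of the observed values have $w_j\in V_j$, so for them the lower bound holds on this problem without the isometry $U$.

\subsection{Uniform P-functions}

\begin{proof}[Proof of Corollary~\ref{cor:P}]
Divide $F$ and $\mu$ by $L$, so that $L=1$. Take two points, and let $\Delta$ denote the difference of a quantity between them. Write $x=\operatorname{proj}_Xu$, $n=u-x$ and $\Delta F=\Delta(F(x))$. Projections are firmly nonexpansive, so $\ip{\Delta x_i}{\Delta n_i}\ge0$ for every $i$, and $\mathcal N$ is $2$-Lipschitz. For $s\ge0$ put
\[
w=\Delta u+s\Delta\mathcal N=\Delta x+s\Delta F+(1+s)\Delta n .
\]
We claim that $\norm w\ge(1+s)\mu\norm{\Delta x}$, and may assume $\Delta x\ne0$. Let $I$ be the set of players with $\ip{\Delta F_i}{\Delta x_i}>0$. By~\eqref{eq:P} we have $\mu\norm{\Delta x}^2\le\norm{\Delta F}\norm{\Delta x_I}$, and hence $\norm{\Delta x_I}\ge\mu\norm{\Delta x}$. Moreover,
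\[
\norm w\norm{\Delta x_I}\ge\sum_{i\in I}\ip{w_i}{\Delta x_i}\ge\norm{\Delta x_I}^2+s\mu\norm{\Delta x}^2 .
\]
Dividing by $\norm{\Delta x_I}\le\norm{\Delta x}$ proves the claim. Since $(1+s)\Delta u=w+s(\Delta x-\Delta F)$, we conclude that
\[
(1+s)\norm{\Delta u}\le(1+2/\mu)\norm w=M\norm{\Delta u+s\Delta\mathcal N}.
\]
By Lemma~\ref{lem:geometry}(i), this gives Assumption~\ref{ass:angle} with $c=\sqrt{1-M^{-2}}$.

Letting $s\to\infty$ gives $\norm{\Delta u}\le M\norm{\Delta\mathcal N}$. So $\mathcal N$ is injective with closed range, and it is onto by invariance of domain. Let $u^*$ be its unique zero. The solutions of the variational inequality are the projections of the zeros of $\mathcal N$, so $\operatorname{proj}_Xu^*$ is the only one. The bound $\norm{u-u^*}\le M\norm{\mathcal N(u)}$ also yields Assumption~\ref{ass:minty} with $\rho=M$.

Choose $\nu=0$, $a=2M$ and $\alpha=\frac1\pi\arccos c\ge\frac1{\pi M}$. Then $\cos^2(\pi\alpha/2)=(1+c)/2$, so $\kappa\ge(1-c)/2\ge1/(4M^2)$. Hence $\tau=(256M^3)^{\pi M}$ satisfies~\eqref{eq:tau}. With $\gamma=\kappa/(98\tau)$, Theorem~\ref{thm:minty} gives
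\[
\sum_{k\ge0}\norm{\mathcal N(u_k)}^2\le\frac9{2\gamma}\norm{\mathcal N(u_0)}^2 .
\]
Thus $u_k\to u^*$, and one of the first $\lceil18/\gamma\rceil$ iterates halves the residual.
\end{proof}

\section{Additional proofs}\label{app:additional}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
(i) If $\ip xf\ge0$, both statements hold. Otherwise $\min_{s\ge0}\norm{x+sf}^2=\norm x^2-\ip xf^2/\norm f^2$, which gives the equivalence.

(ii) We may assume $x,f\ne0$, and then $g\ne0$. The hypothesis gives
\[
2\ip fg\ge\norm f^2+(1-c^2)\norm g^2\ge2\sqrt{1-c^2}\,\norm f\norm g .
\]
So the angle between $f$ and $g$ is at most $\arcsin c$. By the triangle inequality for angles, the angle between $x$ and $f$ is at most $\pi/2+\arcsin c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jacobian}]
Fix $s\ge0$. By Lemma~\ref{lem:geometry}(i), every Jacobian of $\Id+sF$ has an inverse of norm at most $M$. Hadamard's theorem states that a continuously differentiable self-map of $\R^d$ with uniformly bounded inverse Jacobians is a diffeomorphism onto $\R^d$, see~\cite{ortega}. The inverse of $\Id+sF$ is then $M$-Lipschitz. Lemma~\ref{lem:geometry}(i) now gives the first claim.

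For the second, let $J\in\mathcal J$ and $\norm h=1$. The vector $(J+\nu\Id)h$ is neither zero nor a negative multiple of $h$. So the cosine of its angle with $h$ is continuous in $(J,h)$ and larger than $-1$. By compactness it is at least $-c$ for some $c\in[0,1)$. Apply the first claim to $F+\nu\Id$.
\end{proof}

\end{document}
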